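# When Full Security Deployment Is Optimal among Public Rating Systems for Interconnected Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A rating system can induce interconnected autonomous systems (ASs) to filter their outbound traffic. Within a family of binary rating systems, and under a bound on the monitoring loss, Xu, Zhang and van der Schaar proved that recommending filtering to every AS is optimal if the traffic has the "Maximal Critical Traffic" (MCT) property. This paper gives a necessary and sufficient condition that applies to public rating systems with arbitrary memory, randomization and link-specific filtering. We fix the assessment period and assume that monitoring errors are independent and that full deployment is feasible with strict slack. The least cost of full deployment is determined exactly. Its efficiency loss is smaller than the earlier one by the ratio of average to minimum inbound traffic. Whether full deployment is optimal is then decided by one explicit inequality per AS, which depends on whose monitoring records may be used to exempt that AS. MCT plays no role. If all records may be used, full deployment is never exactly optimal, and we bound the possible gain from above and below. The bounds give the exact order of the gain as the monitoring error vanishes. On regular networks of growing degree, they give a sharp threshold above which the gain per AS decays exponentially, and the exact exponent.**

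## I. Introduction

An autonomous system (AS) that filters its outbound traffic pays for protection that only other ASs receive. A rating agency (RA) can make this investment worthwhile by arranging poorer protection for ASs that appear not to invest. Since monitoring makes errors, compliant ASs are sometimes punished too. The RA must therefore decide which ASs to ask to invest and how to motivate them at the least cost.

Xu, Zhang and van der Schaar [1] formulated this problem. Their main theorem states that, under a bound on the monitoring loss, the full deployment strategy (FDS) is optimal if the traffic has the Maximal Critical Traffic (MCT) property. This condition is only sufficient. Moreover, the competing systems all have two ratings, one period of memory, common filtering qualities and a permanent set of investing ASs. Later designs optimize over other parameterized families [2] or approach efficiency as agents become patient [3][4].

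We consider the same game and objective, and let the RA use any system that keeps no hidden state. The discount factor is arbitrary, monitoring errors are independent, and the assessment period is given unless stated otherwise.

**Traffic Heterogeneity**: We first solve the design problem for every permanent set of investing ASs (Theorem 1). Each investing AS causes the same unavoidable loss, whatever its traffic. For the FDS, the loss in [1] exceeds this minimum by the ratio of average to minimum inbound traffic, which can be arbitrarily large.

**Adaptive Deployment**: The RA can also exempt an AS temporarily, to reward it or to punish its receivers. Our main result (Theorem 2) determines exactly when this helps, provided that the FDS is feasible with strict slack. The FDS is optimal if and only if each AS sends enough traffic to receivers whose records cannot be used to exempt it. The required amount is given in closed form.

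**Size of the Gain**: When the condition fails, Theorem 2 bounds the gain over the FDS above and below by one explicit quantity. The two bounds differ by a logarithmic factor and a factor determined by the discount factor and the incentive margins. For unrestricted public systems, this yields the exact order of the gain under accurate monitoring (Theorem 3) and a sharp threshold on regular networks (Theorem 4).

Section II describes the model. Section III treats fixed strategies, and Section IV treats the choice of strategy. Section V gives examples, Section VI reviews earlier work, and Section VII concludes.

## II. System Model

### *A. The security investment game*

The game is that of [1]. The set of ASs is $\mathcal N=\{1,\dots,N\}$. AS $j$ sends traffic to AS $k$ at rate $\lambda_{jk}\ge0$, with $\lambda_{jj}=0$. Write
$$\mu_j=\sum_k\lambda_{jk},\qquad \nu_i(P)=\sum_{j\in P}\lambda_{ji},\qquad \nu_i=\nu_i(\mathcal N),\qquad \underline\nu(P)=\min_{i\in P}\nu_i(P).$$
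The last quantity is the *critical traffic* of a nonempty set $P$. Traffic is *balanced* if $\mu_i=\nu_i$ for all $i$.

In each period, of length $T$, every AS chooses whether to deploy outbound traffic control at cost $c>0$ per unit time. Unfiltered traffic causes a recovery cost $\overline p$ per unit. A deploying AS lowers this cost, on each link, to a quality in $[\underline p,\overline p]$ chosen by the RA. As in [1], only the deployment decision is strategic. Put $\Delta=\overline p-\underline p>0$ and $b_{jk}=\Delta\lambda_{jk}$.

The discount factor is $\delta=e^{-\beta T}\in(0,1)$. After period $t$, a signal $s_i(t)$ reports whether AS $i$ complied ($s_i=1$) or deviated ($s_i=0$). It is wrong with probability $\epsilon=\epsilon(T)\in(0,1/2)$, independently across ASs and periods. Define
$$L=\frac{c}{\delta(1-2\epsilon)},\qquad g=\frac{\epsilon}{\delta(1-2\epsilon)}.$$
Here $g$ is the efficiency loss factor of [1]. Note that $\epsilon L=cg$ and $c(1+g)<L$.

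### *B. The rating system*

Each period $t=0,1,\dots$ begins with an independent public lottery. The public history $h_t$ consists of the lotteries up to period $t$ and the signals before period $t$.

**Definition 1**: A *public rating system* maps each $h_t$ measurably to recommended actions $a(t)\in\{0,1\}^N$ and to a filtering quality for every link. It is *incentive-compatible* (IC) if, after every history, compliance is optimal for each AS when the others comply.

This covers any rating set and any assessment rule for which the ratings are functions of the public history.

**Definition 2**: An *information pattern* is a list $\mathcal I=(I_1,\dots,I_N)$ of subsets of $\mathcal N$. A system *respects* $\mathcal I$ if $a_j(t)$ depends only on time, the lotteries and the past signals of the ASs in $I_j$. Filtering qualities may always depend on the whole history.

A *fixed strategy* $\sigma_P$ recommends deployment to exactly the ASs in $P$ after every history. It respects every pattern. The FDS is $\sigma_{\mathcal N}$.

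### *C. The design problem*

Relative to no deployment, the payoff of AS $i$ per unit time is
$$u_i(t)=\sum_j a_j(t)b_{ji}-\ell_i(t)-c\,a_i(t),\tag{1}$$
where $\ell_i(t)$ is the protection withheld from $i$. By choosing qualities, the RA can set $\ell_i(t)$ to any value in $[0,\sum_j a_j(t)b_{ji}]$. With $J^{**}=\underline p\sum_j\mu_j+Nc$, the overall cost in period $t$ is
$$C(t)=\overline p\sum_j\mu_j-\sum_i u_i(t)=J^{**}+\sum_i\ell_i(t)+\sum_j(1-a_j(t))(\Delta\mu_j-c).\tag{2}$$
The RA minimizes $J=\liminf_{n}\frac1n\sum_{t<n}\mathbb E\,C(t)$. We call $J-J^{**}$ the *loss*. Let $J^*(\mathcal I)$ be the infimum of $J$ over the IC systems that respect $\mathcal I$.

We call the systems of [1] *uniform*. They use a fixed strategy, a rating equal to the last signal, and two qualities common to all ASs. A nonempty $P$ can be sustained in this way exactly when $\Delta\underline\nu(P)\ge L$. Its least cost is then [1, Eq. (9)]
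$$J^{**}+\sum_{j\notin P}(\Delta\mu_j-c)+cg\,\frac{\sum_{j\in P}\mu_j}{\underline\nu(P)}.\tag{3}$$
The MCT property means that $\underline\nu(P)\le\underline\nu(\mathcal N)$ for all nonempty $P$. Theorem 4 of [1] says that the FDS is optimal among uniform systems under MCT and Assumption 3 of that paper. That assumption requires $\Delta\mu_j-c\ge cg\mu_j/\underline\nu(\mathcal N)$ for all $j$, at the best period for the FDS.

## III. Optimal Design for a Fixed Strategy

### *A. IC constraints*

Under compliance, let $V_i(t)=\mathbb E[\sum_{r\ge0}\delta^r u_i(t+r)\mid h_t]$. These values are uniformly bounded. Put
$$W_i^s(t)=\mathbb E[V_i(t+1)\mid h_t,\ s_i(t)=s],\qquad D_i(t)=W_i^1(t)-W_i^0(t).$$

**Proposition 1**: A public rating system is IC if and only if $D_i(t)\ge(2a_i(t)-1)L$ for every AS and every history.

**Proof**: A single deviation gains $(2a_i(t)-1)c$ now. It lowers the probability of a good signal by $1-2\epsilon$, and so loses $\delta(1-2\epsilon)D_i(t)$. Payoffs are bounded and discounted, so it suffices to exclude single deviations [5]. □

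### *B. A cost bound for all public systems*

The bound prices the IC constraints by giving each AS a random welfare weight. Let $f(x)=1-\delta+\delta x$. Let $s_i'(t)$ be independent copies of the signals under compliance, used only in the analysis. Set $\tilde s_i(t)=s_i(t)$ if $a_i(t)=1$, and $\tilde s_i(t)=s_i'(t)$ otherwise. Define
$$\gamma_i(0)=1,\qquad \gamma_i(t+1)=\frac{\tilde s_i(t)}{1-\epsilon}\,f(\gamma_i(t)).\tag{4}$$

Let $\mathcal F_t$ be generated by $h_t$ and the copies before period $t$. Given $\mathcal F_t$, the variables $\tilde s_i(t)$, $i\in\mathcal N$, are independent Bernoulli$(1-\epsilon)$. Hence the weight processes are independent and nonnegative, and have mean one. Their law is the same for every rating system.

For a weight vector $\gamma$, define the *exemption index* of AS $j$ by
$$Z_j(\gamma)=\psi(\gamma_j)-\sum_k b_{jk}\gamma_k,\qquad \psi(x)=cx+cg\,f(x).\tag{5}$$
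The first term values the deployment and incentive costs saved by exempting $j$. The second values the protection lost by its receivers. Finally, put
$$J_F=J^{**}+Ncg.$$

**Proposition 2**: Every IC public rating system satisfies
$$J\ \ge\ J_F-\limsup_{n\to\infty}\frac1n\sum_{t<n}\sum_j\mathbb E\big[(1-a_j(t))Z_j(\gamma(t))\big].\tag{6}$$

**Proof**: Let $m_i(t)=\gamma_i(t)-1$. By (4),
$$m_i(t+1)-\delta m_i(t)=f(\gamma_i(t))\Big(\frac{\tilde s_i(t)}{1-\epsilon}-1\Big).$$
Multiply by $V_i(t+1)$ and condition on $\mathcal F_t$. If $a_i(t)=1$, the result is $\epsilon f(\gamma_i(t))D_i(t)$. If $a_i(t)=0$, it is zero, because $s_i'(t)$ is independent of $\mathcal F_t$ and $V_i(t+1)$. Since $u_i(t)=V_i(t)-\delta\,\mathbb E[V_i(t+1)\mid\mathcal F_t]$,
$$\mathbb E[m_i(t)u_i(t)]=\mathbb E[m_i(t)V_i(t)]-\mathbb E[m_i(t+1)V_i(t+1)]+\epsilon\,\mathbb E[a_i(t)f(\gamma_i(t))D_i(t)].$$

Sum over $t<n$. The first two terms telescope to a quantity bounded in $n$, because $V_i$ is bounded and $\mathbb E|m_i(n)|\le2$. Proposition 1 gives $\epsilon a_iD_i\ge cg\,a_i$. Writing $u_i=\gamma_iu_i-m_iu_i$, we obtain
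$$\sum_{t<n}\sum_i\mathbb E\,u_i(t)\le\sum_{t<n}\sum_i\mathbb E\big[\gamma_i(t)u_i(t)-cg\,a_i(t)f(\gamma_i(t))\big]+O(1).$$
By (1) and $\gamma_i\ell_i\ge0$, the right side is at most $\sum_{t<n}\sum_j\mathbb E[a_j(t)Z_j(\gamma(t))]+O(1)$. Also,
$$\mathbb E\,Z_j(\gamma(t))=c(1+g)-\Delta\mu_j,\tag{7}$$
so $\overline p\sum_j\mu_j+\sum_j\mathbb E\,Z_j(\gamma(t))=J_F$. Substituting into (2) proves (6). □

### *C. The optimal design*

**Theorem 1**: Let $P$ be nonempty. An IC public rating system with strategy $\sigma_P$ exists if and only if $\Delta\underline\nu(P)\ge L$. In that case, the least cost of such a system is
$$J^{**}+\sum_{j\notin P}(\Delta\mu_j-c)+|P|\,cg,\tag{8}$$
and binary ratings attain it.

**Proof**: Take an IC system and $i\in P$. Let $\overline V$ and $\underline V$ be the supremum and infimum of $V_i$ over all histories. At every history,
$$V_i=u_i+\delta(W_i^1-\epsilon D_i)\le\Delta\nu_i(P)-c+\delta\overline V-\delta\epsilon L,$$
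$$V_i=u_i+\delta(W_i^0+(1-\epsilon)D_i)\ge-c+\delta\underline V+\delta(1-\epsilon)L.$$
Thus $(1-\delta)(\overline V-\underline V)\le\Delta\nu_i(P)-\delta L$. Since $\overline V-\underline V\ge D_i\ge L$, we get $\Delta\nu_i(P)\ge L$. By (6) and (7), the cost is at least (8).

Conversely, suppose that $\Delta\underline\nu(P)\ge L$. After a bad signal, give $i\in P$ a low rating for one period with probability $L/(\Delta\nu_i(P))$. All other ratings are high. Use quality $\underline p$ for high-rated receivers and $\overline p$ for low-rated ones. Then $D_i=L$ on $P$ and $D_i=0$ elsewhere, so the system is IC. For $i\in P$ and $t\ge1$ we have $\mathbb E\,\ell_i(t)=\epsilon L=cg$, and (2) gives (8). □

Thus $J_F$ is the least cost of the FDS whenever the FDS is feasible. Its loss $Ncg$ is smaller than the loss in (3) by the factor $\frac1N\sum_i\nu_i/\underline\nu(\mathcal N)$.

Theorem 1 also identifies the best fixed strategy for balanced traffic. A union of feasible sets is feasible, so there is a largest one, $P^\circ$, which may be empty. It is found by repeatedly deleting an AS with $\Delta\nu_i(P)<L$, starting from $P=\mathcal N$, since this never deletes a member of a feasible set. Each $j\in P^\circ$ has $\Delta\mu_j=\Delta\nu_j\ge L>c(1+g)$. Hence $P^\circ$ minimizes (8).

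The period can be optimized as well. Suppose that $T^*$ minimizes $g$ among the periods at which some nonempty set is feasible. Suppose also that the FDS is feasible at $T^*$ and that $\Delta\mu_j\ge c(1+g(T^*))$ for all $j$. By (8), the FDS at $T^*$ is then optimal over all periods and all fixed strategies. MCT is one sufficient condition for this feasibility.

## IV. Optimal Recommended Strategy

We now allow deployment to depend on the history. Define $\mathrm{Gap}(\mathcal I)=J_F-J^*(\mathcal I)$. A feasible FDS is *optimal for* $\mathcal I$ if this gap is zero.

### *A. An exact condition for full deployment*

We first describe the law of the weights. Let $\xi_1,\xi_2,\dots$ be independent Bernoulli$(1-\epsilon)$ variables. Let $Q_0=1$ and $Q_r=\xi_1\cdots\xi_r/(1-\epsilon)^r$. Unrolling (4), with the most recent signal first, shows that $\gamma_i(n)$ has the law of
$$\Gamma(n)=(1-\delta)\sum_{r=1}^n\delta^{r-1}Q_r+\delta^nQ_n.$$
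Its stationary version is
$$\Gamma=(1-\delta)\sum_{r\ge1}\delta^{r-1}Q_r.$$
This variable has mean one and equals zero with probability $\epsilon$. Its essential supremum is $\gamma^*=(1-\delta)/(1-\delta-\epsilon)$ if $\delta+\epsilon<1$, and $\gamma^*=\infty$ otherwise. Define the thresholds
$$\tau_0=\psi(1)=c(1+g),\qquad \tau_1=\psi(\gamma^*)=c\,\big(1+(1-\epsilon)g\big)\gamma^*.$$

Let $Z_j^{\mathcal I}$ be the index (5) with $\gamma_k$ replaced by $1$ for every $k\notin I_j$. Let $\boldsymbol\Gamma$ and $\boldsymbol\Gamma(n)$ be vectors of $N$ independent copies of the variables above. Put
$$G=\sum_j\mathbb E\big[Z_j^{\mathcal I}(\boldsymbol\Gamma)^+\big],\qquad G_n=\sum_j\mathbb E\big[Z_j^{\mathcal I}(\boldsymbol\Gamma(n))^+\big],\qquad M=\sum_j(\tau_0+\Delta\mu_j).$$

**Proposition 3**: We have $G\le M$, and $G_n\le G\le G_n+M\delta^n$ for all $n\ge0$.

**Proof**: The first term of each index is nonnegative with mean $\tau_0$, so $G\le N\tau_0\le M$. Since $(Q_r)$ is a martingale, $\Gamma(n)=\mathbb E[\Gamma\mid\xi_1,\dots,\xi_n]$. The indices are affine, so Jensen's inequality gives $G_n\le G$.

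Finally, $\Gamma-\Gamma(n)$ is the difference of two nonnegative variables of mean $\delta^n$. Its positive and negative parts therefore have mean at most $\delta^n$. The absolute values of the linear coefficients of $Z_j^{\mathcal I}$ sum to at most $\tau_0+\Delta\mu_j$, which gives the last inequality. □

**Theorem 2**: Suppose that $\Delta\underline\nu(\mathcal N)>L$, and let $\mathcal I$ be any information pattern.

1. The FDS is optimal for $\mathcal I$ if and only if every AS $j$ satisfies
$$\Delta\sum_{k\notin I_j}\lambda_{jk}\ \ge\ \begin{cases}\tau_0,& j\notin I_j,\\ \tau_1,& j\in I_j.\end{cases}\tag{9}$$

2. Let $\pi=\frac13\min_i\min\{\frac{L}{\Delta\nu_i},\,1-\frac{L}{\Delta\nu_i}\}>0$. For every $n\ge1$,
$$\frac{\pi\,G_n}{n+1}\ \le\ \mathrm{Gap}(\mathcal I)\ \le\ G.\tag{10}$$
In particular, if $G>0$ and $n=\lceil\ln(2M/G)/\ln(1/\delta)\rceil$, then
$$\frac{\pi\,G}{2(n+1)}\ \le\ \mathrm{Gap}(\mathcal I)\ \le\ G.\tag{11}$$

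**Proof**: We prove the upper bound in (10), construct a system that attains the lower bound, and then deduce the other statements.

*Step 1: Upper bound.* Take an IC system that respects $\mathcal I$, and let $k\notin I_j$. Let $\mathcal H$ be generated by all lotteries and all signals, at all times, of the ASs other than $k$. Then $a_j(t)$ is $\mathcal H$-measurable.

The pair $(s_k(r),s_k'(r))$ is independent of $\mathcal H\vee\mathcal F_r$, while $a_k(r)$ and $\gamma_k(r)$ are $\mathcal F_r$-measurable. Hence
$$\mathbb E[\gamma_k(r+1)\mid\mathcal H]=f\big(\mathbb E[\gamma_k(r)\mid\mathcal H]\big).$$
Since $f(1)=1$, induction gives $\mathbb E[\gamma_k(t)\mid\mathcal H]=1$. Applying this to every $k\notin I_j$ yields
$$\sum_j\mathbb E[(1-a_j(t))Z_j(\gamma(t))]=\sum_j\mathbb E[(1-a_j(t))Z_j^{\mathcal I}(\gamma(t))]\le G_t\le G.$$
Proposition 2 now gives $J\ge J_F-G$.

*Step 2: Construction.* Divide time into blocks, and number the periods of each block $0,\dots,n$. All ASs deploy in periods $0,\dots,n-1$. Compute the weights (4) from the signals of the current block, restarting at $\gamma(0)=\mathbf 1$. Let
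$$x_j=\mathbf 1\{Z_j^{\mathcal I}(\gamma(n))>0\}.$$
At the start of period $n$, toss a public coin with probability $\pi$ of heads. On heads, exempt the ASs with $x_j=1$. On tails, all ASs deploy. This rule respects $\mathcal I$.

The exemptions already supply some incentive, and the penalties are adjusted to account for it. Define
$$Y_i(n)=\pi\Big[(c+\delta cg)x_i-\sum_jx_jb_{ji}\Big].$$
For $t=n-1,\dots,0$, let $Y_i^s(t)$ be the expectation of $Y_i(t+1)$ given the block's signals before period $t$ and given $s_i(t)=s$. Set
$$Y_i(t)=\delta Y_i^1(t),\qquad e_i(t)=Y_i^1(t)-Y_i^0(t).$$
Protection is withheld from $i$ only in the following cases.

- If $s_i(t)=0$ and $t<n-1$, withhold $L-e_i(t)$ in period $t+1$.
- If $s_i(n-1)=0$ and the coin shows tails, withhold $(L-e_i(n-1))/(1-\pi)$ in period $n$.
- If $a_i(n)=1$ and $s_i(n)=0$, withhold $L$ in period $0$ of the next block.

These amounts are feasible. The variable $Y_i(n)$ lies in $[-\pi\Delta\nu_i,\pi L]$, and this interval is preserved by averaging and by multiplication by $\delta$. Hence $|e_i(t)|\le2\pi\Delta\nu_i$. The choice of $\pi$ gives
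$$0\le L-e_i(t)\le(1-\pi)\Delta\nu_i.$$
Penalties are served only when all ASs deploy, and then any amount up to $\Delta\nu_i$ can be withheld.

*Step 3: Incentives.* The signal $s_i(n)$ affects only the last penalty, so $D_i(n)=a_i(n)L$.

Let $U_i(t)$ be the continuation value of $i$ just before the lottery of period $t$, not counting any penalty served in period $t$. We claim that $U_i(t)-Y_i(t)$ does not depend on the history. This holds for $t=n$. Indeed, an exemption saves its holder $c$ and an expected discounted penalty $\delta\epsilon L=\delta cg$, exempting $j$ costs $i$ the amount $b_{ji}$, and the next block otherwise starts afresh.

Suppose that $U_i(t+1)=K+Y_i(t+1)$ for a constant $K$. A bad signal in period $t$ brings an expected penalty $L-e_i(t)$. Therefore
$$W_i^1(t)=K+Y_i^1(t),\qquad W_i^0(t)=K+Y_i^0(t)-L+e_i(t)=W_i^1(t)-L.$$
It follows that $U_i(t)=\Delta\nu_i-c+\delta(K-\epsilon L)+Y_i(t)$, which proves the claim. It also follows that $D_i(t)=L$ for all $t<n$. By Proposition 1, the system is IC.

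*Step 4: Cost.* Charge each penalty to the block whose signal caused it. By (2), the expected cost of a block is
$$(n+1)J_F-\epsilon\sum_i\sum_{t<n}\mathbb E\,e_i(t)-\pi\sum_j\mathbb E[x_j]\,Z_j(\mathbf 1),\tag{12}$$
where $Z_j(\mathbf 1)=c+cg-\Delta\mu_j$. Given the signals before period $t<n$, the expectation of $(\gamma_i(t+1)-1)Y_i(t+1)$ is
$$f(\gamma_i(t))Y_i^1(t)-\big(Y_i^1(t)-\epsilon e_i(t)\big)=(\gamma_i(t)-1)Y_i(t)+\epsilon e_i(t).$$
Telescoping from $\gamma_i(0)=1$ and summing over $i$ gives
$$\epsilon\sum_i\sum_{t<n}\mathbb E\,e_i(t)=\sum_i\mathbb E[(\gamma_i(n)-1)Y_i(n)]=\pi\sum_j\mathbb E\big[x_j\big(Z_j(\gamma(n))-Z_j(\mathbf 1)\big)\big].$$
The weights outside $I_j$ have mean one and are independent of $x_j$. Hence $\sum_j\mathbb E[x_jZ_j(\gamma(n))]=G_n$, and (12) equals $(n+1)J_F-\pi G_n$. This proves (10).

*Step 5: Conclusion.* For the value of $n$ in (11), Proposition 3 gives $n\ge1$ and $G_n\ge G/2$. This proves (11). By (10) and (11), the gap vanishes exactly when $G=0$, that is, when every $Z_j^{\mathcal I}(\boldsymbol\Gamma)$ has nonpositive essential supremum.

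The weights are independent, each has an atom at zero, and $b_{jj}=0$. This essential supremum is therefore the right side of (9) minus its left side. □

Three patterns are of particular interest. Under the hypothesis of Theorem 2, they give the following.

1. *Scheduled or randomized deployment* ($I_j=\varnothing$). The FDS is optimal if and only if $\Delta\mu_j\ge\tau_0$ for all $j$. This always holds for balanced traffic.
2. *Deployment based on the AS's own record* ($I_j=\{j\}$). The FDS is optimal if and only if $\delta+\epsilon<1$ and $\Delta\mu_j\ge\tau_1$ for all $j$.
3. *Unrestricted deployment* ($I_j=\mathcal N$). The FDS is never optimal, even under MCT.

In the first case, the inequality for $j$ is automatic when $\mu_j\ge\underline\nu(\mathcal N)$. For smaller senders it is more demanding than Assumption 3 of [1], which concerns only uniform systems.

In the second case, balanced traffic and $\epsilon\le(1-\delta)^2$ suffice. To see this, put $y=1-\delta\ge\sqrt\epsilon>\epsilon$. The inequality $\tau_1\le L$ is equivalent to $y^2(1-2\epsilon)+y\epsilon(1+\epsilon)\ge\epsilon$. The left side increases in $y$ and equals $\epsilon+\epsilon^{3/2}(1-\sqrt\epsilon)^2$ at $y=\sqrt\epsilon$.

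The next two subsections measure the gain in the third case. There, $\mathrm{Gap}$ and $G$ refer to the class of all public rating systems.

### *B. Impact of the monitoring accuracy*

**Definition 3**: The *redundancy* $\rho$ is the least size of a set $S\subseteq\mathcal N$ such that $\Delta\sum_{k\notin S}\lambda_{jk}<c$ for some AS $j$.

Thus $\rho$ receivers must be disregarded before some AS's filtering is no longer worth its cost.

**Theorem 3**: Fix the traffic, $c$, $\Delta$ and $\delta$, with $\delta\Delta\underline\nu(\mathcal N)>c$. As $\epsilon\to0$,
$$\mathrm{Gap}=\Theta(\epsilon^{\rho}).$$

**Proof**: Since $L\to c/\delta$, Theorem 2 applies for small $\epsilon$, and $\pi$ has a positive limit.

Let $\alpha=\gamma^*-1=\epsilon/(1-\delta-\epsilon)$, and take $\epsilon$ small enough that $0<\alpha\le1$. The variables $A_k=(1-\Gamma_k)^+$ are independent and lie in $[0,1]$. Their mean is $\mathbb E(\Gamma-1)^+\le\alpha$. Moreover,
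$$Z_j(\boldsymbol\Gamma)\le\tau_1-\sum_kb_{jk}(1-A_k).$$
The positive part of the right side is convex and nondecreasing in each $A_k$. Replacing each $A_k$ by a Bernoulli$(\alpha)$ variable cannot decrease its expectation. Hence
$$G\le\sum_j\mathbb E\Big(\tau_1-\sum_{k\notin S}b_{jk}\Big)^+,\tag{13}$$
where $S$ contains each AS independently with probability $\alpha$.

We have $\tau_1=c+O(\epsilon)$. If $|S|\le\rho-2$, then $\sum_{k\notin S}b_{jk}>c$, since in the case of equality one more receiver would give a set contradicting the definition of $\rho$. Such sets contribute nothing to (13) for small $\epsilon$. Sets of size $\rho-1$ have probability $O(\epsilon^{\rho-1})$ and value $O(\epsilon)$. Larger sets have probability $O(\epsilon^\rho)$ and bounded value. Thus $G=O(\epsilon^\rho)$.

For the lower bound, take $S$ and $j$ attaining $\rho$. By minimality, $j\notin S$. With probability $\epsilon^\rho(1-\epsilon)^{N-\rho}$, the vector $\boldsymbol\Gamma(1)$ is zero on $S$ and equals $1/(1-\epsilon)$ elsewhere. On this event, $Z_j\ge c-\sum_{k\notin S}b_{jk}>0$. Hence $G_1=\Omega(\epsilon^\rho)$, and (10) with $n=1$ completes the proof. □

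The loss $Ncg$ of the FDS has order $\epsilon$. The fraction of it that any public system can remove therefore tends to zero exactly when $\rho\ge2$.

For a graph of minimum degree $d$ with rate $\lambda_0$ in each direction on every link, $\rho=d+1-\lceil c/(\Delta\lambda_0)\rceil$ under the hypothesis of Theorem 3. Lines, stars and trees have $\rho=1$. On these MCT topologies, adaptive deployment removes a fraction of the loss that stays bounded away from zero.

### *C. Impact of the connectivity*

**Theorem 4**: Fix $c,\Delta,\delta,\epsilon$ and $\mu$, with $\Delta\mu>L$. Consider $d$-regular graphs, of any size $N>d$, with traffic $\mu/d$ in each direction on every link.

1. If $\Delta\mu<\tau_1$, then $\mathrm{Gap}/N$ is bounded below by a positive constant independent of the graph.
2. If $\Delta\mu>\tau_1$, then
$$\lim_{d\to\infty}\frac1d\ln\frac{\mathrm{Gap}}{N}=-R\Big(\frac{\tau_1}{\Delta\mu}\Big)<0,\qquad R(x)=\sup_{z\ge0}\big\{-zx-\ln\mathbb E\,e^{-z\Gamma}\big\}.$$

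**Proof**: Here $\pi$ and $M/N$ are constants, and
$$G/N=\mathbb E\big(\psi(\Gamma)-\Delta\mu\,\overline\Gamma_d\big)^+,$$
where $\overline\Gamma_d$ is the average of $d$ further independent copies of $\Gamma$.

If $\Delta\mu<\tau_1$, Jensen's inequality gives $G/N\ge\mathbb E(\psi(\Gamma)-\Delta\mu)^+>0$. Then $n$ in (11) is bounded, and the first statement follows.

If $\Delta\mu>\tau_1$, then $\Gamma$ is bounded, has mean one and has an atom at zero. Cramér's theorem [6] states that $\frac1d\ln\Pr(\overline\Gamma_d\le x)\to-R(x)<0$ for $0<x<1$. On this interval $R$ is finite and convex, hence continuous. Let $x=\tau_1/(\Delta\mu)$. For $0<x'<x$,
$$\mathbb E\big(\psi(\Gamma)-\Delta\mu x'\big)^+\,\Pr(\overline\Gamma_d\le x')\ \le\ G/N\ \le\ \tau_1\Pr(\overline\Gamma_d\le x),$$
and the first factor is a positive constant. Letting $d\to\infty$ and then $x'\uparrow x$ gives $\frac1d\ln(G/N)\to-R(x)$. Thus $n=O(d)$ in (11), and $\mathrm{Gap}/N$ has the same exponent. □

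The threshold $\tau_1$ is the one that governs systems using only each AS's own record. With many receivers, their weights average out, and their records rarely justify an exemption.

### *D. Complexity of the uniform design problem*

Condition (9) can be checked in one pass over the traffic matrix. One might seek an equally simple condition within the uniform family. Once Assumption 3 of [1] is dropped, no polynomial-time test exists unless P = NP.

**Proposition 4**: Fix the period and rational values of $c,\Delta,\delta,\epsilon$. Deciding whether a feasible FDS is optimal among uniform systems is coNP-complete, even for traffic with the MCT property.

**Proof**: A cheaper set $P$ certifies non-optimality, so the problem is in coNP. For hardness, take a graph with $m$ vertices and at least one edge, and an integer $q\ge1$. Deciding whether it has an independent set of size $q$ is NP-complete [7].

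Create an AS for each vertex and each edge, together with a source, a sink and a hub. Let $w=\epsilon c/2$. The values $b_{jk}$ are as follows.

- The source and the sink send $L$ to each other.
- The source sends $L$ to each vertex, $L-c/m$ to each edge, and $L-c$ to the hub.
- Each vertex sends $c/m$ to each incident edge and to the hub.
- Vertices, edges and the hub send further traffic to the sink, so that $w_j=(1-\epsilon)\Delta\mu_j-c$ equals $-w$, $mw$ and $(q-\frac12)w$, respectively.

The last step is possible because a vertex has so far sent at most $c<(c-w)/(1-\epsilon)$. The source and the sink have $w_j>0$.

We have $\Delta\underline\nu(\mathcal N)=L$. A nonempty set without the source has zero critical traffic, and a set with the source has $\Delta\underline\nu(P)\le L$. Hence MCT holds, and every nonempty feasible set has $\Delta\underline\nu(P)=L$. By (3), replacing the FDS by a feasible or empty $P$ changes the cost by $\sum_{j\notin P}w_j$.

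Suppose this sum is negative. Then some vertex is omitted and no edge is omitted. Feasibility forces the hub to be omitted and the omitted vertices to be independent. There must be at least $q$ of them. Conversely, omitting the hub and $q$ independent vertices is feasible and changes the cost by $-w/2$. □

## V. Illustrative Results

We evaluate the formulas with the parameters of [1]: $c=0.3$, $\Delta=0.25$, $\beta=0.2$ and $\epsilon(T)=w_0/(T+2w_0)$. Then $g=w_0e^{\beta T}/T$, and we use its minimizer $T=5$.

### *A. Core-periphery topologies*

Take a complete core of $N/2$ ASs, each attached to one periphery AS, with $\lambda_0=4$ and $w_0=0.4$. Then $L\approx0.946<1=\Delta\underline\nu(\mathcal N)$. Table 1 compares (3) with (8).

| $N$ | Uniform, FDS | Uniform, core only | Theorem 1, FDS |
|---|---|---|---|
| 8 | 0.163 | 0.393 | 0.065 |
| 22 | 0.391 | 0.386 | 0.065 |
| 100 | 1.664 | 0.383 | 0.065 |

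Table 1. Loss per AS, $(J-J^{**})/N$.

Among uniform systems, dropping the periphery is better from $N=22$ onward, as found in [1]. With the design of Theorem 1, the FDS is the best fixed strategy at every size. Since $\tau_1\approx0.405<1$, it remains optimal when exemptions may depend on an AS's own record.

### *B. A complete topology*

Take $N=8$, $\lambda_0=1$ and $w_0=0.1$. The FDS has loss $Ncg\approx0.130$. Here $\alpha\approx0.0314$ and $\tau_1\approx0.326$, so (10) and (13) give
$$0<\mathrm{Gap}\le8\big[7\alpha^6(\tau_1-0.25)+\alpha^7\tau_1\big]<5\times10^{-9}.$$
At this period, no public rating system improves on the binary FDS design by more than that amount.

## VI. Related Works

The closest work is [1]. It supplies the game, the factor $g$, the critical traffic and the deletion procedure, as well as the binary case of Proposition 1. It also remarks that receiver-specific qualities might improve performance. The set $P^\circ$ is a weighted version of Seidman's core [8]. Other earlier work falls into two groups.

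The first group designs simple incentive schemes. Xu, Song and van der Schaar [2] use multilevel ratings with agent-specific update probabilities on networks, and the design in Theorem 1 uses the same device. Dellarocas [9] shows that, for one seller facing short-lived buyers, longer reputation histories do not improve efficiency. A loss proportional to $\epsilon/(1-2\epsilon)$ is the familiar cost of incentives that destroy value, as in Abreu, Milgrom and Pearce [10]. Theorem 1 is a network counterpart of these results.

The second group studies patient agents. The folk theorem of Fudenberg, Levine and Maskin [11] replaces destruction of value by transfers of continuation value. Naghizadeh and Liu [4] apply it to security information sharing. Xiao and van der Schaar [3] approach the social optimum under random matching, partly by letting high-rated users withhold effort from low-rated ones. Our exemptions rest on the same idea. Sugaya and Wolitzky [12] study rates of convergence as patience grows. These results concern approaching efficiency. Theorem 2 instead determines, for a given discount factor and network, whether permanent full deployment can be improved at all.

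Random welfare weights come from the recursive Lagrangian method of Marcet and Marimon [13], which Mele [14] extended to moral hazard. Mean reversion under a planner who is more patient than the agents appears in Farhi and Werning [15]. The ingredients added here are the explicit weights (4), whose law does not depend on the rating system, and the construction that turns a positive exemption index into an IC improvement.

## VII. Conclusions

For a given assessment period and independent monitoring errors, we determined the least cost of every feasible fixed strategy. When full deployment is feasible with strict slack, we characterized its optimality among public rating systems for every information pattern. The condition depends on outbound traffic and does not involve MCT. We also found the order of the unrestricted gain under accurate monitoring and its exponential rate on regular networks above the threshold. The exact optimal cost when (9) fails remains open, as does the best adaptive design when full deployment is infeasible. Systems that conceal signals from the ASs, as in [12][16], lie outside our analysis.
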